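\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Undecidability of Weightedness for Classes of Games]{Undecidability of Weightedness for Linear Families and Minor-Closed Classes of Complete Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An infinite class of complete simple games can be specified by letting the type composition and a fixed number of shift-minimal winning vectors depend linearly on integer parameters, or by excluding finitely many minors. We prove that in both settings it is undecidable whether all games of the class are weighted. For linear families this holds with a fixed number of types and of shift-minimal winning vectors, and the parameters giving weighted games can form any semialgebraic set of non-negative integer vectors. In contrast, we give a decision algorithm for all linear families in which at most three equivalence classes of agents vary in size. With five such classes the problem contains the congruent number problem.
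\end{abstract}

\maketitle

\section{\uppercase{Introduction}}

\noindent
A yes-no voting rule is easiest to state and to analyze when it is weighted, i.e., when each agent carries a number of votes and a proposal passes as soon as its supporters reach a quota. A weaker requirement is that the agents can be ranked by influence. This leads to the complete simple games of Section~\ref{sec:games}, some of which admit no weights. For a single game, weightedness is settled by linear programming, see e.g.\ \cite{PS}. Structural results, however, concern infinite classes. The prototype goes back to \cite{May}: all simple games with only one type of agents are weighted.

Kurz and Tautenhahn proposed to prove statements of this kind by an algorithm \cite{KT14}. They split a class into finitely many families, in each of which the class sizes and the shift-minimal winning vectors are linear functions of integer parameters. Then they sketch how to verify that all members of such a family are weighted, provided that a single equivalence class, marked by a star, varies in size. Weightedness has also been characterized for games with one shift-minimal winning vector, for hierarchical games, and for games with two types, see \cite{FK,GHS,FFK}. Beyond such special cases we know of no decision procedure for several stars, and of no result that limits the approach.

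In this paper we show that the approach extends to three stars but cannot work in general. Weightedness in a linear family with $s\ge2$ stars turns out to be exactly as hard as the solvability of a parametric system of strict homogeneous linear inequalities in $s-1$ positive unknowns, see Theorems~\ref{thm:embed} and~\ref{thm:reduce}. For at most three stars this yields an algorithm that decides whether all games are weighted (Corollary~\ref{cor:three}). For five stars the question contains the congruent number problem (Example~\ref{ex:congruent}), and for some fixed number of stars it is undecidable (Theorem~\ref{thm:undecidable}). We also determine which sets of parameters can describe the weighted members of a family (Corollary~\ref{cor:semialg}). The particular list of type compositions conjectured in \cite{KT14} is neither used nor treated here.

These results also bear on enumeration. In \cite{KT13}, formulas for the number of complete simple games are computed one linear family at a time, and \cite{KT14} points out the lack of such an algorithm for weighted games. We obtain one for families with at most two stars. For general families one cannot even decide whether the number to be computed is always zero.

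The second common way to describe a class is by forbidden substructures. Here the model result is the characterization of threshold graphs by three forbidden induced subgraphs \cite{CH}, see \cite{RRST} for hypergraphs. In Theorem~\ref{thm:minors} we prove that no algorithm decides whether a finite list of excluded minors forces weightedness. The corresponding question for forbidden induced subhypergraphs is undecidable already in the $3$-uniform case.

Two classical devices enter the proofs. Section~\ref{sec:many} uses the magic square games that go back to Gabelman, see \cite{TZ}. Section~\ref{sec:minors} uses cycles of comparisons between differences, in the spirit of \cite{SS}. Tiling problems have been applied to other questions on hereditary classes before, e.g.\ in \cite{Br}.

\section{\uppercase{Complete simple games and linear families}}
\label{sec:games}

\noindent
We write $\N=\{0,1,2,\dots\}$, $e_j$ for the $j$th unit vector, $|x|$ for the sum of the entries of a vector $x$, and $w(S)=\sum_{i\in S}w_i$.

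\begin{definition}
A \emph{simple game} on a finite set $N$ of agents is a monotone map $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ \emph{wins} if $v(S)=1$ and \emph{loses} otherwise. The game is \emph{weighted} if there are $w\in\R_{\ge0}^N$ and $q>0$ such that $S$ wins exactly if $w(S)\ge q$.
\end{definition}

Allowing negative weights gives nothing new. By monotonicity, an agent of negative weight never affects the outcome, so that its weight can be replaced by $0$.

\begin{definition}
Agent $i$ is \emph{at least as desirable} as agent $j$ if $v(S\cup\{i\})\ge v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$. The game is \emph{complete} if this preorder is total. Its equivalence classes $N_1,\dots,N_t$ are then listed by decreasing desirability, $t$ is the number of \emph{types}, and $\widehat n=(|N_1|,\dots,|N_t|)$ is the \emph{type composition}.
\end{definition}

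Whether $S$ wins depends only on the vector $(|S\cap N_1|,\dots,|S\cap N_t|)$. We write $a\preceq b$ if $a_1+\dots+a_j\le b_1+\dots+b_j$ for all $j$. The winning vectors are closed upwards under $\preceq$, and the minimal ones are called \emph{shift-minimal winning} (SMW). By averaging, a weighted game has weights that are constant on the equivalence classes, and these decrease strictly from class to class. Summation by parts shows that for $w_1>\dots>w_t>0$,
\begin{equation}\label{eq:abel}
 a\preceq b,\ a\ne b\quad\Longrightarrow\quad w\cdot a<w\cdot b.
\end{equation}

We use the parameterization from \cite{CF}, without fixing an order of the rows.

\begin{theorem}\label{thm:cf}
Let $\widehat n\in\N_{>0}^t$ and let $\mathcal S=(s_{i,j})$ be an integer $r\times t$ matrix with $r\ge1$. There is a complete simple game with type composition $\widehat n$ whose SMW vectors are the rows of $\mathcal S$, each listed once, if and only if
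\begin{itemize}
\item[(i)] $0\le s_{i,j}\le n_j$ for all $i,j$,
\item[(ii)] the rows are pairwise incomparable under $\preceq$, and
\item[(iii)] for each $j<t$ some row has $s_{i,j}>0$ and $s_{i,j+1}<n_{j+1}$; if $t=1$, then $s_{1,1}>0$.
\end{itemize}
This game is unique up to isomorphism.
\end{theorem}

We call a vector or matrix \emph{affine} if its entries are polynomials of degree at most one, with integer coefficients, in parameters $m=(m_1,\dots,m_k)$.

\begin{definition}
A \emph{linear family} consists of an affine vector $\widehat n(m)$ of length $t$, an affine $r\times t$ matrix $\mathcal S(m)$, and a rational polyhedron $P\subseteq\R^k$. A point $m\in P\cap\Z^k$ is \emph{feasible} if $(\widehat n(m),\mathcal S(m))$ describes a game as in Theorem~\ref{thm:cf}. The feasible points whose games are weighted form the \emph{weighted locus}. The non-constant entries of $\widehat n$ are the \emph{stars}. The family is a \emph{pattern} if $P=\R^k$ and each entry is an integer or a single parameter plus an integer.
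\end{definition}

So a pattern has no side constraints other than those of Theorem~\ref{thm:cf}.

\begin{example}
The pattern $\widehat n=(m_1,m_2)$, $\mathcal S=\left(\begin{smallmatrix}2&0\\0&m_3\end{smallmatrix}\right)$ has two stars and is feasible for $m_1\ge2$, $3\le m_3\le m_2$. For $m_3=3$ it has class weights $3,2$ and quota $6$. For $m_3\ge4$ the sum of the two rows is at most twice the losing vector $(1,m_3-2)$. Thus the weighted locus is cut out by $m_3=3$.
\end{example}

\begin{definition}
A real matrix $A$ is \emph{semipositive} if there is a vector $u$ such that all entries of $u$ and of $Au$ are positive. A subset of $\Z^k$ is \emph{semialgebraic} if it is defined by a Boolean combination of polynomial inequalities with integer coefficients. It is a \emph{Presburger set} if it is first-order definable in $(\Z,+,<,0,1)$.
\end{definition}

\section{\uppercase{Families with many stars}}
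\label{sec:many}

\noindent
In this section we translate systems of linear inequalities into patterns. Each inequality is enforced by a square array of agents. Let $Z$ be the set of places of $p$ disjoint $\ell\times\ell$ squares, where $\ell\ge3$. Each square has $\ell$ horizontal and $\ell$ vertical \emph{lines}.

\begin{lemma}\label{lem:magic}
There is an injective map $h:Z\to\R_{>0}$ such that $h(X)=\ell$ exactly if $X\subseteq Z$ is a line, and $h(X)>\ell$ whenever $|X|>\ell$.
\end{lemma}
\begin{proof}
Suppose that the incidence vector of $X$ lies in the span of those of the lines. On each square its entries have the form $\alpha_a+\beta_b$. If neither $\alpha$ nor $\beta$ were constant, at least three values would occur. So $X$ meets each square in a union of parallel lines, and if $|X|=\ell$, then $X$ is a line.

Hence a generic $g\in\R^Z$ with sum $0$ on every line has $g(X)\ne0$ for all other sets of size $\ell$. We scale it so that $\sum_z|g_z|<1$ and put $h_z=1+g_z$. This gives everything but injectivity. For $z\ne z'$ take a line $L$ containing $z'$ and not $z$. The set $(L\setminus\{z'\})\cup\{z\}$ shares $\ell-1\ge2$ places with $L$, so it is not a line. Thus $h_z\ne h_{z'}$.
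\end{proof}

\begin{theorem}\label{thm:embed}
Let $s\ge2$ and let $A(m)$ be an affine $p\times(s-1)$ matrix with $p\ge1$. One can construct a pattern with parameters $m_1,\dots,m_k,n$ and type composition $(1,\dots,1,n,\dots,n)$, having $s$ stars, such that
\begin{itemize}
\item[(a)] $(m,n)$ is feasible if and only if $n\ge4$ and $0\le m_l\le n-3$ for all $l$;
\item[(b)] for feasible $(m,n)$, the game is weighted if and only if $A(m)$ is semipositive.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Labels.} A label is a pair $(j,c)$, where $1\le j\le s$ and $c$ is one of the symbols $0,1,m_1,\dots,m_k$. It defines two vectors of length $s$,
$$
 \overline x(j,c)=(\underbrace{n,\dots,n}_{j-1},c+1,0,\dots,0),\qquad
 \underline x(j,c)=(0,\dots,0,c+2,\underbrace{n,\dots,n}_{j-1}).
$$
For $j<s$ we have
$$
 \overline x(j,c)+\overline x(j+1,0)-\overline x(j,0)-\overline x(j+1,c)=c\,(e_j-e_{j+1}).
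$$
Each entry of $A$ is a sum of terms $\pm c$. So for each $i$ there are two equally long lists $\Pi_i^+,\Pi_i^-$ of labels with
\begin{equation}\label{eq:trade}
 \sum_{\pi\in\Pi_i^+}\overline x(\pi)-\sum_{\pi\in\Pi_i^-}\overline x(\pi)=\sum_{j=1}^{s-1}A_{i,j}(m)\,(e_j-e_{j+1}).
\end{equation}
By appending the same labels to both lists, we achieve that all lists contain all labels and have a common length $\ell\ge3$. We assign the members of $\Pi_i^+$ to the horizontal lines and those of $\Pi_i^-$ to the vertical lines of the $i$th square. Let $\overline x_L$ and $\underline x_L$ be the two vectors belonging to the label of a line $L$.

Assume the inequalities in (a) and let $B=\{0,\dots,n\}^s$. With respect to $\preceq$, the vector $\overline x_L\neq0$ is the greatest $x\in B$ with $|x|\le|\overline x_L|$, and $\underline x_L$ is the least $x\in B$ with $|x|>|\overline x_L|$. The two are incomparable, since $\overline x_L$ has the larger first entry.

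\emph{The game.} The agents are the elements of $Z$, ordered by decreasing $h$, followed by $s$ groups of size $n$. We identify subsets of $Z$ with incidence vectors and declare $(X,x)$, where $X\subseteq Z$ and $x\in B$, to be winning if
\begin{itemize}
\item $h(X)>\ell$, or
\item $X$ is a line and $|x|>|\overline x_X|$, or
\item $X$ is a horizontal line and $x=\overline x_X$.
\end{itemize}
If $(X,x)\preceq(X',x')$, then by \eqref{eq:abel} either $h(X)<h(X')$, or $X=X'$ and $x\preceq x'$. So the winning vectors are closed upwards and we have a complete simple game.

No two of the groups merge. If $z$ precedes $z'$ in $Z$ and the line $L$ contains $z'$ but not $z$, then $(L,0)$ loses and wins after replacing $z'$ by $z$. If $L$ is a vertical line avoiding $z$, then $(L,e_1)$ loses and $(L\cup\{z\},0)$ wins. If $L$ is horizontal with label $(j,0)$ and $j<s$, then $(L,\overline x_L)$ wins and $(L,\overline x_L-e_j+e_{j+1})$ loses. Thus the type composition is $(1,\dots,1,n,\dots,n)$.

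\emph{The pattern.} Let $\mathcal S$ have the following rows: $(X,0)$ for each $\preceq$-minimal set $X$ with $h(X)>\ell$, then $(L,\underline x_L)$ for each line, and $(L,\overline x_L)$ for each horizontal line. This is a pattern, and every winning vector dominates one of its rows.

We check that the rows are incomparable. Different lines are incomparable by \eqref{eq:abel}. So the only relation left to exclude is $(X,0)\succeq(L,x)$, with $X$ minimal as above and $x\ne0$. In that case $|X|>\ell$, so by minimality $X$ consists of the last $\ell+1$ elements of $Z$. Its first $\ell$ elements form a set $X'\succeq L$ with $h(X')\le\ell$, whence $X'=L$. Some line parallel to $L$ in the same square avoids the single element of $X\setminus L$. That line is heavier than $L$, a contradiction. Hence the rows of $\mathcal S$ are the SMW vectors and $(m,n)$ is feasible.

Conversely, let $(m,n)$ be feasible. Condition (i) of Theorem~\ref{thm:cf} gives $-1\le c\le n-2$ for each symbol $c$. If $c=-1$, then $\overline x(1,c)\preceq\underline x(1,c)$. If $c=n-2$, then $\overline x(s,c)\preceq\underline x(s,c)$. Both contradict (ii), and (a) follows.

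\emph{Weightedness.} Let the game be weighted, with weights $w_1>\dots>w_s$ on the last $s$ classes, and put $u_j=w_j-w_{j+1}>0$. In the $i$th square, the vectors $(L,\overline x_L)$ win for the $\ell$ horizontal lines and lose for the $\ell$ vertical lines. Both sets of lines cover the square exactly once. Comparing total weights and using \eqref{eq:trade} gives $(A(m)u)_i>0$.

Now let $u$ and $A(m)u$ be positive. Put $w_s=1$, $w_j=w_{j+1}+u_j$, and $\delta_i=(A(m)u)_i/\ell$. After scaling $u$ down, we have $\delta_i<\frac12$ and $|x|\le w\cdot x<|x|+\frac12$ for all $x\in B$. For a line $L$ of the $i$th square let
$$
 \theta_L=\begin{cases}w\cdot\overline x_L&\text{if $L$ is horizontal,}\\ w\cdot\overline x_L+\delta_i&\text{if $L$ is vertical.}\end{cases}
$$
By \eqref{eq:abel} and $\theta_L<|\overline x_L|+1$, the vector $(L,x)$ wins exactly if $w\cdot x\ge\theta_L$. By \eqref{eq:trade}, the $\theta_L$ have the same sum $\Theta_i$ over the horizontal as over the vertical lines of the square. For the place $z$ where two of its lines $L,L'$ cross, put $f_z=\Theta_i/\ell^2-(\theta_L+\theta_{L'})/\ell$. Then $f(L)=-\theta_L$ for every line. For large $M$, the weights $Mh_z+f_z$ on $Z$, the class weights $w_j$, and the quota $M\ell$ represent the game.
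\end{proof}

Affine matrices suffice to express arbitrary polynomial conditions.

\begin{lemma}\label{lem:poly}
For each semialgebraic set $X\subseteq\N^k$ one can construct an affine matrix $A$ such that, for $m\in\N^k$, the matrix $A(m)$ is semipositive exactly if $m\in X$.
\end{lemma}
\begin{proof}
At integer points, $f\le0$ is equivalent to $1-f>0$. So $X$ is defined by a formula $\bigwedge_i\bigvee_j\big(f_{i,j}(m)>0\big)$. This formula holds exactly if the inequalities $\sum_jf_{i,j}(m)\,u_{i,j}>0$, one for each $i$, have a positive solution.

Expand the coefficients as polynomials in the positive numbers $z_l=m_l+1$. Suppose that a term $c\,\mu(z)\,z_l\,u$ occurs, where $c\ne0$ is an integer, $\mu$ is a non-constant monomial, and $u$ is an unknown. Replace it by $c\,\mu(z)\,u'$ with a new unknown $u'$, and add the inequality $c\,(z_lu-u')>0$. A positive solution of the new system solves the old one. A positive solution of the old system extends to the new one, by choosing $u'$ close to $z_lu$ on the appropriate side. After finitely many steps all coefficients are affine.
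\end{proof}

\begin{theorem}\label{thm:undecidable}
For each of the following questions there are constants $s,t,r$ such that the question is undecidable for patterns with $s$ stars, $t$ types, and $r$ SMW vectors.
\begin{itemize}
\item[(a)] Are all games of the pattern weighted?
\item[(b)] Is at least one game of the pattern weighted?
\end{itemize}
\end{theorem}
\begin{proof}
By the theorem of Davis, Putnam, Robinson, and Matiyasevich, there is an integer polynomial $f$ for which no algorithm decides, given $a\in\N$, whether $f(a,m_2,\dots,m_k)=0$ has a solution in $\N^{k-1}$, see \cite{Mat}. Apply Lemma~\ref{lem:poly} and Theorem~\ref{thm:embed} to $X=\{m\in\N^k\mid f(m)\ne0\}$ and substitute $a$ for $m_1$. This gives a pattern whose dimensions do not depend on $a$. Every $(m_2,\dots,m_k)\in\N^{k-1}$ is feasible together with a large $n$. So all games are weighted exactly if the equation has no solution. For (b) use the complement of $X$ in $\N^k$.
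\end{proof}

In particular, no computable function of a pattern bounds the number of agents of its smallest non-weighted game.

\section{\uppercase{Families with few stars}}
\label{sec:few}

\noindent
Theorem~\ref{thm:embed} produces $s-1$ unknowns from $s$ stars. We now show that no family can produce more. The stars may be at arbitrary positions of the type composition.

\begin{theorem}\label{thm:reduce}
Given a linear family with $s\ge2$ stars, one can compute a partition of its feasible points into finitely many Presburger sets $Q$, and for each of them an affine matrix $A_Q$ with $s-1$ columns, such that the game of $m\in Q$ is weighted if and only if $A_Q(m)$ is semipositive.
\end{theorem}

The proof takes four steps. It never uses that the stars really vary, so constant entries of $\widehat n$ may be declared to be stars as well.

\subsection{Step 1: Layers}
Let $\nu=(\nu_1,\dots,\nu_s)$ be the stars, in their given order. We write a coalition vector as $(z,x)$, where $x\in B=\prod_j\{0,\dots,\nu_j\}$ collects the coordinates at the stars. The remaining part $z$ ranges over a finite set that does not depend on $m$. Fixing $z$ gives a \emph{layer}. It is \emph{mixed} if it has both winning and losing vectors. Let $U_z$ be the set of $\preceq$-minimal winning and $V_z$ the set of $\preceq$-maximal losing vectors $x$ of the layer. Put $y_j(x)=x_1+\dots+x_j$, $y_0=0$, and $y=(y_1,\dots,y_s)$.

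For fixed $z$, dominating a given row of $\mathcal S$ amounts to finitely many lower bounds $y_l(x)\ge b$, with $b$ affine in $m$. These have a solution in $B$ exactly if $\nu$ is one. In that case there is a least solution. Its $y_j$ is the maximum of $0$, of the bounds $b$ with $l\le j$, and of the numbers $b-\nu_{j+1}-\dots-\nu_l$ with $l>j$. Thus $|U_z|\le r$.

A vector loses exactly if it violates at least one bound for each row. Each choice of violated bounds gives a system of upper bounds $y_l(x)\le b$, which is solvable exactly if $0$ is a solution. In that case there is a greatest solution. Its $y_j$ is the minimum of $y_j(\nu)$, of the bounds $b$ with $l\ge j$, and of the numbers $b+\nu_{l+1}+\dots+\nu_j$ with $l<j$.

We obtain $U_z$ and $V_z$ from these solutions by discarding redundant ones. All of this, as well as feasibility, depends only on the signs of finitely many affine functions of $m$. Splitting accordingly, we may assume that $m$ ranges over a set $Q$ defined by linear inequalities, on which all $U_z$ and $V_z$ are fixed lists of affine vectors.

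\subsection{Step 2: Eliminating the Classes of Constant Size}
We write the weights of the stars as $w_j=u_j+\dots+u_s$, so that $w\cdot x=u\cdot y(x)$. The game is weighted exactly if there are a positive $u\in\R^s$ and a real affine function $\theta$ of $z$ with
\begin{equation}\label{eq:lp}
 u\cdot y(x)>\theta(z)\quad(x\in U_z),\qquad u\cdot y(x)<\theta(z)\quad(x\in V_z)
\end{equation}
for all $z$. Here $\theta(z)$ is the quota minus the weight of $z$. Strictness and $u_s>0$ are achieved by a small perturbation.

Consider non-negative multipliers $\lambda_{z,x}$ for $x\in U_z$ and $\mu_{z,x}$ for $x\in V_z$ that satisfy
\begin{equation}\label{eq:balance}
 \sum\lambda_{z,x}\,(1,z)=\sum\mu_{z,x}\,(1,z).
\end{equation}
They form a rational polyhedral cone that does not depend on $m\in Q$. Compute a finite set of non-zero integer generators. Include among them each choice that puts multiplier $1$ on one element of $U_z$ and one element of $V_z$, for the same $z$, and $0$ elsewhere. Each generator gives an affine vector
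$$
 a=\sum\lambda_{z,x}\,y(x)-\sum\mu_{z,x}\,y(x),
$$
which we call a \emph{constraint}. By Motzkin's transposition theorem, see \cite{Sch}, a function $\theta$ satisfying \eqref{eq:lp} exists exactly if $u\cdot a>0$ for all constraints. So weightedness on $Q$ is the semipositivity of an affine matrix with $s$ columns. Let $K\ge2$ be an upper bound on $|\lambda|+|\mu|$ for all generators.

\subsection{Step 3: Thin Games}
To save one more column we use that $r$ is fixed. Call $x\in B$ a \emph{border vector} of a layer if some $x'\in B$ with $\|x-x'\|_\infty\le1$ has the opposite outcome in this layer. In a mixed layer, all elements of $U_z\cup V_z$ are border vectors. Let $D=r(s^2+s)+2s$. The game is \emph{$\kappa$-thin} if $y_\kappa$ varies by at most $D$ on the border vectors of each layer. This is a Presburger condition on $m$.

\begin{lemma}\label{lem:thin}
Each weighted game of the family is $\kappa$-thin for some $1\le\kappa\le s$.
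\end{lemma}
\begin{proof}
Take a solution of \eqref{eq:lp} and let $u_\kappa$ be the largest entry of $u$, so that $w_j\le su_\kappa$ for all $j$. For a mixed layer consider the convex set
$$
 E=\Big\{\xi\in\prod_j[0,\nu_j]\ \Big|\ w\cdot\xi=\theta(z)\Big\}.
$$
For $\xi\in E$ the rounded vector $\lceil\xi\rceil$ wins, so $\lceil\xi\rceil\succeq x$ for some $x\in U_z$. Then
$$
 0\le u_\kappa\big(y_\kappa(\lceil\xi\rceil)-y_\kappa(x)\big)\le w\cdot\lceil\xi\rceil-w\cdot x\le w\cdot(\lceil\xi\rceil-\xi)\le s^2u_\kappa .
$$
Hence $-s\le y_\kappa(\xi)-y_\kappa(x)\le s^2$. So the interval $y_\kappa(E)$ is covered by $r$ intervals of length $s^2+s$. Every border vector has $\|\cdot\|_\infty$-distance at most $1$ from $E$, and the bound $D$ follows.
\end{proof}

\subsection{Step 4: Eliminating One More Unknown}

\begin{lemma}\label{lem:drop}
A $\kappa$-thin game with $m\in Q$ is weighted if and only if
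\begin{itemize}
\item[(a)] all constraints satisfy $a_\kappa\ge-KD$, and
\item[(b)] some positive $u$ satisfies $u\cdot a>0$ for all constraints with $|a_\kappa|\le KD$.
\end{itemize}
\end{lemma}
\begin{proof}
We begin with an estimate used in both directions. Let $u$ be positive. Suppose that in each mixed layer a number $\tau_z$ strictly separates the values $w\cdot x$ of the winning vectors from those of the losing vectors. Put $R=w\cdot\nu$ and $\beta=y_\kappa(\nu)/R>0$. Set $\tau_z=0$ if the whole layer wins and $\tau_z=R$ if the whole layer loses. We claim that
$$
 |y_\kappa(x)-\beta\tau_z|\le D\qquad\text{for all }x\in U_z\cup V_z .
$$
If the layer is not mixed, then $x=0$ or $x=\nu$, respectively, and the left side is $0$. In a mixed layer, the point $\xi=(\tau_z/R)\,\nu$ on the diagonal of the box has weight $\tau_z$. So $\lfloor\xi\rfloor$ loses, $\lceil\xi\rceil$ wins, and both are border vectors. The number $\beta\tau_z=y_\kappa(\xi)$ lies between their values of $y_\kappa$, and the claim follows from thinness.

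For a constraint $a$ put $T=\sum\lambda_{z,x}\tau_z-\sum\mu_{z,x}\tau_z$. Then
\begin{equation}\label{eq:est}
 |a_\kappa-\beta T|\le KD\qquad\text{and}\qquad u\cdot a\ge T.
\end{equation}

Let the game be weighted and take a solution of \eqref{eq:lp}. Then (b) holds, and we may choose $\tau_z=\theta(z)$ in the mixed layers. We have $\tau_z\ge\theta(z)$ if $U_z\ne\emptyset$ and $\tau_z\le\theta(z)$ if $V_z\ne\emptyset$. So \eqref{eq:balance} gives $T\ge0$, and \eqref{eq:est} gives (a).

Conversely, assume (a) and (b). For $x\in U_z$ and $x'\in V_z$ the constraint $y(x)-y(x')$ has $|a_\kappa|\le D$. So separating numbers $\tau_z$ exist for the vector $u$ from (b). A constraint not covered by (b) has $a_\kappa>KD$, and \eqref{eq:est} gives $u\cdot a\ge T>0$. By Step~2 the game is weighted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
Split each set $Q$ according to the least $\kappa$ for which the game is $\kappa$-thin, if there is one. Split further so that, for each constraint, $a_\kappa$ is below $-KD$, above $KD$, or equal to a fixed integer. If there is no $\kappa$, or if some $a_\kappa<-KD$, then no game of the piece is weighted by Lemmas~\ref{lem:thin} and~\ref{lem:drop}, and we take a zero row as the matrix. Otherwise weightedness is condition (b) of Lemma~\ref{lem:drop}, in which $u_\kappa$ has constant coefficients. We eliminate $u_\kappa$ from these inequalities and $u_\kappa>0$ by the Fourier--Motzkin method. This forms integer combinations with constant multipliers, so it leaves an affine matrix with $s-1$ columns.
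\end{proof}

\subsection{Consequences and an Example}

\begin{corollary}\label{cor:semialg}
A subset of $\N^k$ is the weighted locus of a linear family if and only if it is semialgebraic.
\end{corollary}
\begin{proof}
For the ``if'' part use Lemma~\ref{lem:poly} and Theorem~\ref{thm:embed} with $n=|m|+4$. Conversely, Steps~1 and~2 work for every $s\ge1$ and split only by linear inequalities. Semipositivity is a semialgebraic condition on the entries of a matrix by the Tarski--Seidenberg theorem.
\end{proof}

Next we need three known facts, the first two of which hold effectively.
\begin{itemize}
\item Every Presburger set is a finite union of affine images of sets $\N^l$ \cite{GS}.
\item If a Presburger set in $\Z^l\times\N$ has finite fibers over $\N$, then the size of the fiber over $n$ is a quasi-polynomial for large $n$, see \cite{Wo}.
\item It is decidable whether a system of linear inequalities and one quadratic inequality, with rational coefficients, has an integer solution \cite{DDM}.
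\end{itemize}
By the first fact and Theorems~\ref{thm:embed} and~\ref{thm:reduce}, two problems reduce to each other for every fixed $s\ge2$: whether all games of a linear family with $s$ stars are weighted, and whether an affine matrix with $s-1$ columns is semipositive on all of $\N^k$.

\begin{corollary}\label{cor:three}
\begin{itemize}
\item[(a)] It is decidable whether all games of a linear family with at most three stars are weighted.
\item[(b)] For a linear family with at most two stars, the number of non-isomorphic weighted games with $n$ agents agrees for large $n$ with a quasi-polynomial that can be computed.
\end{itemize}
\end{corollary}
\begin{proof}
For $t=1$ all games are weighted. Otherwise we may assume $s\in\{2,3\}$. For $s=2$ the matrices of Theorem~\ref{thm:reduce} have one column. So in both of these cases the weighted locus is a computable Presburger set, and (a) follows. The corresponding pairs $(\widehat n,\mathcal S)$ with lexicographically sorted rows also form a Presburger set, which gives (b).

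For $s=3$, each row of the matrix confines $u_1/u_2$ to an open interval. Thus semipositivity fails exactly if some row has no positive entry, or if there are rows $(a,-b)$ and $(-c,d)$ with $a,b,c,d>0$ and $ad\le bc$. Each of these finitely many cases asks for a point of a Presburger set that satisfies at most one quadratic inequality. This is decidable by the first and the third fact.
\end{proof}

\begin{example}\label{ex:congruent}
A positive integer $d$ is \emph{congruent} if it is the area of a right triangle with rational sides. To our knowledge, no unconditional algorithm for this property is known. It holds exactly if $\eta^2=\xi^3-d^2\xi$ has a rational solution with $\xi>d$ and $\eta>0$. Indeed, given the triangle, let $\xi$ be the square of half the hypotenuse. Given the solution, take the legs $(\xi^2-d^2)/\eta$ and $2d\xi/\eta$. With $\xi=d+a/c$ and $\eta=b/c$ the equation becomes
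\begin{equation}\label{eq:cong}
 a(a+dc)(a+2dc)=b^2c
\end{equation}
in positive integers. Put $(a,b,c)=(m_1+1,m_2+1,m_3+1)$ and
$$
 M=\begin{pmatrix}a&0&-c\\-b&a+dc&0\\0&-b&a+2dc\end{pmatrix}.
$$
Let $A$ arise from $M$ by appending the negative of the sum of its columns. For positive $u$, the vector $Au$ ranges over all of $M\R^3$. By Gordan's theorem, $A$ fails to be semipositive exactly if $\lambda M=0$ for some non-negative $\lambda\ne0$, which is equivalent to \eqref{eq:cong}. So Theorem~\ref{thm:embed} gives a pattern with five stars whose games are all weighted if and only if $d$ is not congruent.
\end{example}

\section{\uppercase{Classes with excluded minors}}
\label{sec:minors}

\begin{definition}
Let $N'$ and $T$ be disjoint sets of agents of a simple game $v$. If $S\mapsto v(S\cup T)$ is a simple game on $N'$, then it is a \emph{minor} of $v$, and for $T=\emptyset$ a \emph{subgame}. A \emph{$3$-graph} is a finite vertex set with a set of triples, its edges. It is \emph{threshold} if there are real vertex weights for which every edge is heavier than every other triple.
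\end{definition}

\begin{theorem}\label{thm:minors}
\begin{itemize}
\item[(a)] No algorithm decides, given a finite list of simple games, whether all simple games without a minor in the list are weighted. This remains true for lists that force a game to be complete and all its coalitions with at least four agents to win.
\item[(b)] No algorithm decides, given a finite list of $3$-graphs, whether all $3$-graphs without an induced subgraph in the list are threshold.
\end{itemize}
\end{theorem}

A game has \emph{level} $k$ if all coalitions with fewer than $k$ agents lose and all with more than $k$ agents win. A $3$-graph is \emph{shifted} if its vertices can be ordered so that an edge stays an edge when one of its vertices is replaced by a larger vertex outside of it. Two such orders differ by an automorphism, so the choice of the order will not matter. A game of level $3$ is complete exactly if its winning triples form a shifted $3$-graph. It is weighted exactly if this $3$-graph is threshold, as one sees by adding a large constant to all weights.

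\subsection{Step 1: Directed Cycles}
A \emph{split} of a shifted $3$-graph is a partition of its vertices into possibly empty intervals $A>B>C$ with the following property. If $\chi$ equals $3$ on $A$, $-1$ on $B$, and $-2$ on $C$, then all triples of positive $\chi$-sum are edges and all triples of negative $\chi$-sum are non-edges. The sum is zero only for the triples $abc$ with $a\in A$, $b\in B$, $c\in C$.

For $I=\{b>b'\}\subseteq B$ and $J=\{c>c'\}\subseteq C$ we write
\begin{align*}
 I\to J&\quad\text{if, for some $a\in A$, $ab'c$ is an edge and $abc'$ is not,}\\
 J\to I&\quad\text{if, for some $a\in A$, $abc'$ is an edge and $ab'c$ is not.}
\end{align*}
By shiftedness, the two relations exclude each other. We call $I$ a \emph{$B$-pair} if $I\to J$ for some $J$. We call $J$ a \emph{$C$-pair} if $J\to I$ for some $B$-pair $I$. Let $\Gamma$ be the directed graph formed by these pairs and the arrows between them. The split is \emph{tidy} if all these pairs are mutually disjoint.

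\begin{lemma}\label{lem:cycle}
A shifted $3$-graph with a tidy split is threshold if and only if $\Gamma$ has no directed cycle.
\end{lemma}
\begin{proof}
For threshold weights, $I\to J$ implies $w_b-w_{b'}<w_c-w_{c'}$, and $J\to I$ implies the reverse inequality. So there is no cycle.

Now let $\Gamma$ be acyclic, and assign numbers $g\in(0,1)$ to the pairs that increase along the arcs. A vertex lying between the two elements of a pair would, by shiftedness, form a second pair with the larger one. So the pairs are intervals. Together with the remaining single vertices, they divide $B$ and $C$ into \emph{blocks}, which we number increasingly. The lower or only vertex of the $j$th block gets weight $2j$ in $C$ and weight $(2|C|+1)j$ in $B$. The upper vertex of a pair gets $g$ more.

Let $abc$ be an edge and $ab^*c^*$ a non-edge with the same $a\in A$. We claim that $w_b+w_c>w_{b^*}+w_{c^*}$. This is clear if $b\ge b^*$ and $c\ge c^*$, and the case $b\le b^*$, $c\le c^*$ contradicts shiftedness. In the other two cases put $I=\{b,b^*\}$ and $J=\{c,c^*\}$.
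\begin{itemize}
\item If $b<b^*$ and $c>c^*$, then $I\to J$. So $I$ is a $B$-pair and $w_{b^*}-w_b=g(I)$. The difference $w_c-w_{c^*}$ equals $g(J)>g(I)$ if $J$ is a $C$-pair, and exceeds $1$ otherwise.
\item If $b>b^*$ and $c<c^*$, then $J\to I$. If $I$ is a $B$-pair, then $J$ is a $C$-pair and $g(J)<g(I)$. Otherwise $w_b-w_{b^*}>2|C|>w_{c^*}-w_c$.
\end{itemize}
So each $w_a$ can be chosen such that $w_a+w_b+w_c$ is positive for edges and negative for non-edges. Adding a large multiple of $\chi$ gives the right signs on all triples.
\end{proof}

\subsection{Step 2: Tilings}
A \emph{tile system} consists of tiles $1,\dots,\tau$, a horizontal relation, and a vertical relation between tiles. It \emph{tiles a torus} if, for some $p,q\ge1$, tiles can be placed on $\Z_p\times\Z_q$ such that each tile is horizontally related to its right neighbor and vertically related to its upper neighbor. This property is undecidable \cite{GK}.

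Fix a tile system and let $L=\tau+2$. The \emph{code word} of tile $x$ consists of $x$ plus signs followed by $L-x$ minus signs. In a tidy split, the $B$-pairs are linearly ordered, and so are the $C$-pairs. A walk
$$
 I_1\to J_1\to I_2\to J_2\to\dots\to I_{l+1}\to J_{l+1}
$$
in $\Gamma$ that starts at a $B$-pair has a \emph{sign word} of length $l$. Its $i$th letter is $+$ if $J_i<J_{i+1}$ and $-$ if $J_i>J_{i+1}$. Equality is impossible, since $\Gamma$ has no opposite arcs.

A \emph{cell} is such a walk whose sign word is a code word, so that it carries a tile. The \emph{range} of a cell is the cyclic interval from $I_1$ to $I_{L+1}$. That is, it consists of the $B$-pairs $I$ with $I_1\le I<I_{L+1}$ if $I_1<I_{L+1}$, and of those with $I\ge I_1$ or $I<I_{L+1}$ otherwise. For cells $X,Y$ we write $X\mathrel{\mathsf h}Y$ if $I_2(X)$ lies in the range of $Y$, and $X\mathrel{\mathsf v}Y$ if $I_3(X)$ does. A split is \emph{admissible} if the following rules hold.
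\begin{itemize}
\item[(R1)] It is tidy.
\item[(R2)] Each sign word of length $L+2$ that starts with $-+$ consists of $-$, a code word, and $+$.
\item[(R3)] If $X\mathrel{\mathsf h}Y$, then the tiles of $X$ and $Y$ are horizontally related. If $X\mathrel{\mathsf v}Y$, then they are vertically related.
\item[(R4)] If $X\mathrel{\mathsf h}Y$, $X\mathrel{\mathsf v}X'$, and $Y\mathrel{\mathsf v}Y'$, then $X'\mathrel{\mathsf h}Y'$.
\end{itemize}
Let $\mathcal K$ be the class of shifted $3$-graphs that have an admissible split.

\begin{lemma}\label{lem:tiling}
The class $\mathcal K$ has a member that is not threshold if and only if the tile system tiles a torus.
\end{lemma}
\begin{proof}
Given such a member, $\Gamma$ has a directed cycle by Lemma~\ref{lem:cycle}. Running around it forever gives a periodic sequence in which both signs occur. By (R2), the occurrences of $-+$ cut this sequence into code words. So we get a periodic sequence of cells, in which $I_{L+1}$ of each cell is $I_1$ of the next. Their ranges go around the cyclic order of the $B$-pairs at least once. Hence each cell in this finite set has an $\mathsf h$-successor and a $\mathsf v$-successor in the set.

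Choose a closed $\mathsf h$-walk $(X_i)_{i\in\Z_p}$ in this set, and a self-map $\varphi$ of the set with $X\mathrel{\mathsf v}\varphi(X)$. By (R4), $(\varphi^j(X_i))_{i}$ is a closed $\mathsf h$-walk for every $j$. We have $\varphi^{j}=\varphi^{j+q}$ for some $j$ and some $q\ge1$. By (R3), the corresponding $q$ walks are the rows of a tiling of a torus.

Conversely, take a tiled torus with positions $X_1,\dots,X_M$. By doubling it, we may assume $M\ge2$. For each position $X$ take new two-element sets $I_1(X),J_1(X),\dots,I_L(X),J_L(X)$. Join all of them, in this order and position by position, into one directed cycle.

Order the sets $J$ so that the cyclic sign word is the concatenation of the code words of the tiles. This is possible because both signs occur, so that the required comparisons are acyclic. Order the sets $I$ so that $I_1(X_1)<\dots<I_1(X_M)$. The $M$ resulting ranges are disjoint. Place $I_2(X)$ in the range of the right neighbor of $X$, place $I_3(X)$ in the range of its upper neighbor, and place the remaining sets anywhere. Let $B$ and $C$ be the unions of the sets $I$ and $J$, ordered so that these sets are intervals. We write $[b]$ for the set containing a vertex $b$.

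The set $A$ gets one vertex $a$ for each arc of the cycle. Let this arc join $I$ and $J$. Then $abc$ is an edge if $([b],[c])$ is lexicographically larger than $(I,J)$, and a non-edge if it is smaller. For $b\in I$ and $c\in J$ the rule depends on the direction of the arc. If it leads from $I$ to $J$, then $abc$ is an edge exactly if $c=\max J$. If it leads from $J$ to $I$, then $abc$ is an edge exactly if $b=\max I$. For each $a$ we have defined an upward closed subset of $B\times C$. These subsets are nested, since different arcs have different $(I,J)$, and we order $A$ accordingly. All other triples are decided by $\chi$. This gives a shifted $3$-graph with a split.

We now determine $\Gamma$. Let $b>b'$ and $c>c'$, and let $a$ belong to the arc joining $I$ and $J$. If $ab'c$ is an edge and $abc'$ is not, then $([b'],[c])\ge(I,J)\ge([b],[c'])$, so $\{b,b'\}=I$. Hence the $B$-pairs are exactly the sets $I$. If $[b]=[b']$, $abc'$ is an edge, and $ab'c$ is not, then in the same way $\{c,c'\}=J$. Hence the $C$-pairs are exactly the sets $J$. Between these pairs, $a$ witnesses its own arc and no other. So the split is tidy and $\Gamma$ is the given cycle.

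A code word does not contain $-+$, so the only cells are the $M$ intended ones. On them, $\mathsf h$ and $\mathsf v$ are the neighbor relations of the torus. Thus (R1)--(R4) hold, and the $3$-graph is not threshold by Lemma~\ref{lem:cycle}.
\end{proof}

\subsection{Step 3: Finitely Many Obstructions}
Arrows and pairs are defined by the existence of witnesses. So those of an induced subgraph, with the inherited split, are also arrows and pairs of the whole $3$-graph. It follows that $\mathcal K$ is closed under induced subgraphs.

Moreover, a split that is not admissible already fails on a small set. A violation of one of the rules involves at most $8(L+1)$ pairs and at most as many arcs. A pair together with its witnesses needs at most $8$ vertices, and an arc needs one more. So $72(L+1)$ vertices suffice. It remains to deal with the fact that the split is not part of the $3$-graph. Put $n_0=288(L+1)+8$.

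\begin{lemma}\label{lem:basis}
Each shifted $3$-graph $H\notin\mathcal K$ has an induced subgraph outside $\mathcal K$ that has at most $n_0$ vertices and contains both an edge and a non-edge.
\end{lemma}
\begin{proof}
The $3$-graph $H$ has an edge and a non-edge, since otherwise we could put all vertices into $C$ or all into $A$. Let $v_1>\dots>v_n$ be its vertices. Let $p$ be maximal such that $v_pv_{p+1}v_{p+2}$ is an edge, so that $1\le p\le n-3$. Let $q\ge p+1$ be maximal such that $v_1v_qv_{q+1}$ is an edge. Let $Y$ consist of $v_1$, of $v_p,\dots,v_{p+3}$, and of $v_q,v_{q+1},v_{q+2}$, where the last vertex is omitted if $q=n-1$.

Consider any split of an induced subgraph containing $Y$. The edge $v_pv_{p+1}v_{p+2}$ forces $v_p\in A$, hence $v_1\in A$. The non-edge $v_{p+1}v_{p+2}v_{p+3}$ forces $v_{p+2}\notin A$. The edge $v_1v_qv_{q+1}$ forces $v_q\notin C$. If $q<n-1$, the non-edge $v_1v_{q+1}v_{q+2}$ forces $v_{q+2}\in C$. So the split is the restriction of one of four partitions of $H$, namely those in which $A$ ends at $v_p$ or $v_{p+1}$ and $A\cup B$ ends at $v_q$ or $v_{q+1}$.

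None of the four is an admissible split of $H$, and each fails on at most $72(L+1)$ vertices. These four sets together with $Y$ induce the desired subgraph.
\end{proof}

\subsection{Step 4: From $3$-Graphs to Minors}

\begin{proof}[Proof of Theorem~\ref{thm:minors}]
A $3$-graph that is not shifted has two vertices that are incomparable in desirability, which is visible on at most six vertices. So by Lemma~\ref{lem:basis}, the class $\mathcal K$ is defined by the computable list of all $3$-graphs outside $\mathcal K$ with at most $n_0$ vertices. Lemma~\ref{lem:tiling} gives (b).

For (a), let $\mathcal C$ consist of all complete games of level $1$ or $2$ and all games of level $3$ whose winning triples form a member of $\mathcal K$. This class is closed under minors, since a minor with $T\ne\emptyset$ has level $1$ or $2$. Games of level $1$ are weighted with quota $2$ and weights in $\{1,2\}$. In a complete game of level $2$, the winning pairs form a graph with nested neighborhoods. Such a graph has vertex weights that separate its edges from its non-edges \cite{CH}, so these games are weighted too. By Lemma~\ref{lem:tiling}, all games of $\mathcal C$ are weighted exactly if the tile system tiles no torus.

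It remains to show that each simple game $v\notin\mathcal C$ has a minor outside $\mathcal C$ with at most $n_0$ agents, since the list of all such games is computable. If $v$ has a minimal winning coalition with at least five agents, then the unanimity game on five agents is such a minor. Otherwise let $S$ be a winning coalition of least size, so that $|S|\le4$, and put $k=\min(|S|,3)$. If some coalition of size $k+1$ loses, then its union with $S$ carries a subgame that has none of the levels $1,2,3$.

So we may assume that $v$ has level $k$. If $v$ is not complete, then neither is some subgame with at most six agents. If $v$ is complete, then $k=3$ and its $3$-graph is not in $\mathcal K$. Lemma~\ref{lem:basis} gives a subgame with at most $n_0$ agents whose $3$-graph is not in $\mathcal K$. It has a losing triple, so it is not of level $1$ or $2$ either, and thus lies outside $\mathcal C$.
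\end{proof}

\section*{\uppercase{Open problems}}

\noindent
Is it decidable whether all games of a linear family with four stars are weighted? By Theorem~\ref{thm:reduce}, this is a question on affine matrices with three columns. We have made no attempt to optimize the constants in Theorem~\ref{thm:undecidable}, and the least number of stars that gives undecidability remains to be found. Finally, the classes in Section~\ref{sec:minors} have unboundedly many types. We do not know whether the problem of Theorem~\ref{thm:minors}(a) becomes decidable for complete simple games with a fixed number of types.

\end{document}
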